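\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathcal{KL}}
\newenvironment{pf}{\par\noindent\emph{\textbf{Proof:}} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{On Reconstruction of State and Relocating Input-Output Attacks with a Single Switched Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study state reconstruction for discrete-time nonlinear systems in which some actuators and sensors receive attack signals of arbitrary size. The known estimator for general unknown input observers (UIOs) runs a combinatorial number of them in parallel and requires the attacked channels to stay fixed. Given the same UIOs and a continuity condition, we remove both requirements for noise-free systems. Our estimator runs one UIO at a time, and the number of its real variables is linear in the numbers of states and channels. Its error obeys a $\KL$ bound that depends on the attack only through the number of times the attacker relocates. If that number is finite, all but finitely many steps cost a single observer update. For globally Lipschitz systems with Lipschitz, exponentially convergent UIOs, a second estimator with a finite data buffer tolerates noise and a sufficiently low, persistent rate of relocations. Its gains do not depend on the number of attack patterns. We also give a rule for isolating the attacked channels.
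\end{abstract}

\section{Introduction}

A controller that exchanges data with its plant over a network may have its commands and its measurements altered on the way. Redundant actuators and sensors make it possible to recover the state in spite of this. However, the defender does not know which channels to distrust, the number of possibilities is combinatorial, and the adversary can change targets. An estimator for large systems has to cope with all three difficulties.

For linear systems, the redundancy that is needed and estimators based on banks of observers are described in \cite{Fawzi,Pasqualetti,Chong15}. The underlying search is NP-hard in general \cite{Mao}, but the bank can be avoided or compressed by projection \cite{Shoukry}, switching \cite{An}, or state sharing \cite{Chong23}. Switching attacks on stochastic systems are treated with banks of filters in \cite{Yong,KimGuo}. For nonlinear systems, the smaller architectures that we know of rely on special structure. In \cite{Kim19,Kim23}, there is one high-gain observer per sensor, and the plant is uniformly observable, has a bounded state, and has trusted actuators. Results that accept general nonlinear observers \cite{Yang20,Chong20} use a two-layer bank and a fixed set of attacked sensors, as does the recent design \cite{Gootzen}.

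The closest work is that of Yang, Murguia, Lv, Ne\v{s}i\'c, and Huang \cite{Yang22}. There, at most $q_1$ of $n_u$ actuators and $q_2$ of $n_y$ sensors are attacked, these sets are fixed, and a UIO is available whenever up to $2q_1$ inputs are unknown and up to $2q_2$ sensors are discarded. By running
\[
\binom{n_u}{q_1}\binom{n_y}{q_2}+\binom{n_u}{2q_1}\binom{n_y}{2q_2}
\]
UIOs in parallel, the authors obtain a $\KL$ bound on the estimation error $e$ that is independent of the attack \cite[Theorem 2]{Yang22}. For $(n_u,n_y,q_1,q_2)=(10,20,2,4)$, this bank has more than $2.6\times10^7$ members.

In this paper, we show that one observer, switched among the same UIOs, gives
\[
|e(k)|\le\bar\beta\big(|e(0)|+m(k),k\big),\qquad \bar\beta\in\KL,
\]
where $m(k)$ is the number of times the attacker has relocated before time $k$. The estimator knows neither $m(k)$ nor a bound on $|e(0)|$, and it updates $O(n+n_u+n_y)$ real variables, $n$ being the state dimension. For $m\equiv0$, this is the conclusion of Theorems 1 and 2 of \cite{Yang22}, with a different and possibly much larger $\bar\beta$. As in \cite{Yang22}, the plant is noise-free. We add one hypothesis, a continuity condition, which holds for the Lipschitz systems to which \cite{Yang22} is applied. We do not need observability, exponential convergence, or input-to-state stability of the observers. To our knowledge, this is the first estimator of this generality without a bank. A second estimator, for Lipschitz systems with exponential UIOs, handles noise and relocations that never stop, with gains that do not grow with the number of attack patterns.

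The idea is as follows. The estimator adopts a hypothesis on the attacked channels and keeps it while a residual stays below a vanishing threshold. Trying candidates in a fixed order until a test is passed is classical in adaptive control \cite{Martensson,Fu}, and residual-driven switching is used against sensor attacks in \cite{An,Kim19}. Here it meets two obstacles. First, a false hypothesis may pass the test forever. This alone does not imply convergence, because global asymptotic stability need not survive vanishing perturbations. We therefore let the observer \emph{rotate}, over longer and longer phases, through UIOs that discard the hypothesized channels together with one further candidate set. One phase in every rotation is then attack-free even when the hypothesis is false. That phase makes the error small, and the test keeps it small. Second, a positive threshold lets the attacker disturb an estimate that was initially exact. A start-up stage prevents this.

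Section \ref{sec:est} contains the two estimators and examples that delimit them. Section \ref{sec:iso} deals with reconstruction and isolation of the attacks, and Section \ref{sec:con} concludes.

\textit{Notations}: We write $|\cdot|$ for the maximum norm and the induced matrix norm, $\supp(v)$ for the support of a vector, and $\card(S)$ for the cardinality of a set. The classes $\mathcal K$ and $\mathcal K_\infty$ are as in \cite{Khalil}. A function $\beta$ is of class $\KL$ if $\beta(\cdot,k)\in\mathcal K$ and $\beta(\rho,\cdot)$ is nonincreasing with limit zero. The $k$-fold composition of a function $\omega$ is $\omega^k$, and $\omega^0$ is the identity. An \emph{envelope} is a positive nonincreasing sequence with limit zero. Every nonnegative sequence with limit zero lies below some envelope. \emph{Step} $k$ is the transition from time $k$ to time $k+1$, so the steps of an interval $[s,t]$ are $s,\ldots,t-1$.

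\section{Estimation}\label{sec:est}

The plant is
\begin{equation}\label{plant}
x^+=f(x)+B(u+a_u),\qquad y=h(x)+a_y,
\end{equation}
with state $x\in\R^n$, known input $u\in\R^{n_u}$, output $y\in\R^{n_y}$, and attack signals $a_u$, $a_y$. The matrix $B$ has a left inverse $B^\dagger$, and we put $Q=\mathrm{Id}-BB^\dagger$. Actuators and sensors are indexed by disjoint sets $I_u$ and $I_y$, and the elements of $I=I_u\cup I_y$ are called \emph{channels}. We are given a family $\W=\{W_1,\ldots,W_N\}$ of subsets of $I$, called \emph{patterns}, and we extend the numbering by $W_{j+N}=W_j$.

\begin{assumption}\label{as:attack}
For each $k\ge0$, there is an unknown pattern $W^*(k)\in\W$ that contains $\supp(a_u(k))$ and $\supp(a_y(k+1))$.
\end{assumption}

A time $l\ge1$ with $W^*(l)\ne W^*(l-1)$ is a \emph{relocation}, and $m(k)$ is the number of relocations $l<k$.

\begin{assumption}\label{as:uio}
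There is $\beta_0\in\KL$ such that, for each $S=W\cup W'$ with $W,W'\in\W$, an observer
\begin{equation}\label{uio}
z^+=F_S(z,u,y,y^+)
\end{equation}
with the following properties is available. The map $F_S$ does not depend on the components of $y$ and $y^+$ in $S$. For every solution of \eqref{plant} whose attacks are supported in $S$ and every $z(0)\in\R^n$,
\begin{equation}\label{kl}
|z(k)-x(k)|\le\beta_0(|z(0)-x(0)|,k),\qquad k\ge0 .
\end{equation}
\end{assumption}

The partial UIOs of \cite{Yang22} satisfy Assumption \ref{as:uio} for the patterns made of $q_1$ actuators and $q_2$ sensors. The complete UIOs of \cite{Yang22} satisfy it for the patterns made of all actuators and $q$ sensors. Both cases are therefore treated at once. Note that $\beta_0(\rho,0)\ge\rho$. Moreover, \eqref{kl} with $z(0)=x(0)$ shows that
\begin{equation}\label{exact}
F_S(\xi,u,h(\xi),h(\xi'))=\xi'\quad\text{whenever }\xi'=f(\xi)+B(u+\alpha),\ \supp(\alpha)\subseteq S .
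\end{equation}

\begin{assumption}\label{as:cont}
The state remains in a known closed set $X\subseteq\R^n$ and the known input in a set $U\subseteq\R^{n_u}$. There is $\omega_0\in\mathcal K_\infty$, with $\omega_0(\rho)\ge\rho$, such that
\begin{align*}
\max\{|f(z)-f(\xi)|,|h(z)-h(\xi)|\}&\le\omega_0(|z-\xi|),\\
|F_S(z,u,y,y')-F_S(\xi,u,\psi,\psi')|&\le\omega_0(\max\{|z-\xi|,|y-\psi|,|y'-\psi'|\})
\end{align*}
for all $S$ as above, $\xi\in X$, $u\in U$, $\psi,\psi'\in h(X)$, and arbitrary $z,y,y'$.
\end{assumption}

Assumption \ref{as:cont} holds with $X=\R^n$ and $U=\R^{n_u}$ if $f$, $h$, and the maps $F_S$ are uniformly continuous. If $X$ and $U$ are compact, continuity of these maps is enough. The functions $\beta_0$ and $\omega_0$ are used in the design.

\subsection{Asymptotic Unknown Input Observers}\label{sec:asym}

A \emph{run} of $F_S$ on $[s,t]$ is a sequence that obeys \eqref{uio} on the steps of $[s,t]$, except that $y(s)$ is replaced by $h(z(s))$ in the first step. The replacement keeps earlier sensor attacks out of the run. The \emph{residual} $r(k,z,z')$ of a move from $z$ to $z'$ at step $k$ is the vector, indexed by $I$ and one extra index $0$, with entries
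\begin{equation}\label{res}
\begin{aligned}
r_0&=\max\{|Q(z'-f(z))|,\ \dist(z,X),\ \dist(z',X)\},\\
r_i&=\big|\big(B^\dagger(z'-f(z))-u(k)\big)_i\big|,\quad i\in I_u,\\
r_i&=|y_i(k+1)-h_i(z')|,\quad i\in I_y .
\end{aligned}
\end{equation}
For a pattern $W$, let $|r|_W$ be the largest entry of $r$ whose index is not in $W$. The index $0$ always counts. For a sequence $z$, we abbreviate $r(k)=r(k,z(k),z(k+1))$ and $e_z(k)=|z(k)-x(k)|$. Finally, let $b=\max\{2+|B|,|B^\dagger|,|Q|\}$ and
\begin{equation}\label{gains}
\begin{aligned}
\beta(\rho,l)&=\beta_0(\omega_0^2(\rho),\max\{l-1,0\}),\\
\omega_1(\rho)&=b\rho+2\omega_0(3\omega_0(b\rho)),\\
\omega(\rho)&=2\max\{\beta(\rho,0),\omega_1(\rho),b\,\omega_0(\rho)\}.
\end{aligned}
\end{equation}
Assumptions \ref{as:attack}--\ref{as:cont} are in force throughout this subsection.

\begin{lemma}\label{lem:basic}
Let $z$ be any sequence on $[s,t]$, and let $W\in\W$.
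\begin{enumerate}
\item[(a)] At each step, $|r(k)|_{W^*(k)}\le\omega(\max\{e_z(k),e_z(k+1)\})$.
\item[(b)] If $z$ is a run of $F_S$ and $W^*(k)\subseteq S$ at each step, then $e_z(k)\le\beta(e_z(s),k-s)\le\omega(e_z(s))$ on $[s,t]$.
\item[(c)] If $W^*$ is constant and $|r(k)|_W\le\delta$ on the steps of $[s,t]$, then $e_z(k)\le\beta(e_z(s),k-s)+\omega^{k-s}(\delta)$ on $[s,t]$.
\item[(d)] At each step, $e_z(k+1)\le\omega(\max\{e_z(k),|r(k)|_W\})$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Put $g=z(k+1)-x(k+1)+f(x(k))-f(z(k))$, so that $|g|\le e_z(k+1)+\omega_0(e_z(k))$. By \eqref{plant},
\begin{equation}\label{ident}
\begin{aligned}
Q\big(z(k+1)-f(z(k))\big)&=Qg,\\
B^\dagger\big(z(k+1)-f(z(k))\big)-u(k)&=a_u(k)+B^\dagger g,\\
y(k+1)-h(z(k+1))&=a_y(k+1)+h(x(k+1))-h(z(k+1)).
\end{aligned}
\end{equation}
The attack terms vanish outside $W^*(k)$, and $\dist(z(l),X)\le e_z(l)$. This gives (a).

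(b) The map $F_S$ ignores the attacked entries of $y(s+1)$. Hence \eqref{exact}, applied to $x(s)$ and $x(s+1)$, and Assumption \ref{as:cont} give $e_z(s+1)\le\omega_0^2(e_z(s))$. From time $s+1$ on, the run obeys \eqref{uio}, and \eqref{kl} applies.

(c) Let $S=W\cup W^*(s)$, let $\zeta$ be the run of $F_S$ with $\zeta(s)=z(s)$, and put $\Delta(k)=|z(k)-\zeta(k)|$. Fix a step $k$, and let $\rho=\max\{\Delta(k),\delta\}$. We show that $\Delta(k+1)\le\omega_1(\rho)$.

Let $\alpha$ agree with $B^\dagger(z(k+1)-f(z(k)))-u(k)$ on $W\cap I_u$ and be zero elsewhere. Put $\tilde z=f(z(k))+B(u(k)+\alpha)$. By \eqref{res} and \eqref{exact},
\begin{equation}\label{ztilde}
|z(k+1)-\tilde z|\le(1+|B|)\delta,\qquad
\tilde z=F_S\big(z(k),u(k),h(z(k)),h(\tilde z)\big).
\end{equation}
Choose $\xi,\xi'\in X$ within $\delta$ of $z(k)$ and $z(k+1)$, respectively. Then $|\tilde z-\xi'|\le b\delta$, and comparison with $h(\xi')$ gives $|h(\tilde z)-h(z(k+1))|\le2\omega_0(b\delta)$. Let $\psi=h(\xi)$ if $k=s$ and $\psi=h(x(k))$ if $k>s$. We compare the arguments of $F_S$ that produce $\tilde z$ and $\zeta(k+1)$ with those in
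\[
z^\circ=F_S\big(\xi,u(k),\psi,h(x(k+1))\big).
\]
Only sensors outside $S$ matter, and these satisfy $y_i(l)=h_i(x(l))$ for $s<l\le t$.
\begin{itemize}
\item The first arguments differ from $\xi$ by at most $\delta$ for $\tilde z$, and by at most $\Delta(k)+\delta$ for $\zeta(k+1)$.
\item If $k=s$, both third arguments equal $h(z(s))$, which is within $\omega_0(\delta)$ of $\psi$. If $k>s$, the difference is at most $|r(k-1)|_W\le\delta$ for $\tilde z$, and zero for $\zeta(k+1)$.
\item The fourth arguments differ by at most $\delta+2\omega_0(b\delta)$ for $\tilde z$, and by zero for $\zeta(k+1)$.
\end{itemize}
All these differences are at most $3\omega_0(b\rho)$. Thus $\tilde z$ and $\zeta(k+1)$ both lie within $\omega_0(3\omega_0(b\rho))$ of $z^\circ$, and \eqref{ztilde} gives $\Delta(k+1)\le\omega_1(\rho)$. Since $\Delta(s)=0$, we obtain $\Delta(k)\le\omega_1^{k-s}(\delta)$. Applying (b) to $\zeta$ yields
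\begin{equation}\label{shadow}
e_z(k)\le\beta(e_z(s),k-s)+\omega_1^{k-s}(\delta),
\end{equation}
which implies (c).

(d) Apply \eqref{shadow} on the interval $[k,k+1]$ and use \eqref{gains}.
\end{pf}

The next lemma is a form of the classical robustness of asymptotic stability to small persistent perturbations \cite{Khalil}.

\begin{lemma}\label{lem:total}
For each $\varepsilon>0$, there is $\delta>0$ such that the hypotheses of Lemma \ref{lem:basic}(c) and $e_z(s)\le\delta$ imply $e_z(k)\le\varepsilon$ on $[s,t]$.
\end{lemma}

\begin{pf}
Choose $\rho>0$ with $\beta(\rho,0)+\rho\le\varepsilon$, then $\ell\ge1$ with $\beta(\rho,\ell)\le\rho/2$, and then $\delta>0$ with $\omega^\ell(\delta)\le\rho/2$. By Lemma \ref{lem:basic}(c), an error of at most $\rho$ stays below $\varepsilon$ for $\ell$ steps and is then at most $\rho$ again. Induction completes the proof.
\end{pf}

We now introduce the rotation. Choose integers $0=t_1<t_2<\cdots$ such that
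\begin{equation}\label{phases}
\beta\big(\omega^{t_j}(j),\,t_{j+1}-t_j\big)\le1/j,\qquad j\ge1 .
\end{equation}
\emph{Phase} $j$ consists of the steps of $[t_j,t_{j+1}]$. The \emph{rotating observer with hypothesis $W$}, started at time $s$, follows a run of $F_{W\cup W_j}$ during phase $j$. This run begins at time $\max\{s,t_j\}$ from the current state of the observer. The following two lemmas say that a true hypothesis produces vanishing residuals, and that vanishing residuals force a vanishing error under any hypothesis. The envelopes they provide depend only on their arguments and on $\beta$, $\omega$, $N$, and the times $t_j$.

\begin{lemma}\label{lem:true}
For each envelope $D$, there is an envelope $\Theta[D]$ with the following property. Let $z$ be generated on $[s,t]$ by the rotating observer with hypothesis $W$, started at $s$. If $e_z(s)\le D(s)$ and $W^*(k)=W$ on the steps of $[s,t]$, then $|r(k)|_W\le\Theta[D](k)$ on these steps.
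\end{lemma}

\begin{pf}
Lemma \ref{lem:basic}(b) applies to every run, so $e_z(k)\le\omega^k(D(0))$. By Lemma \ref{lem:basic}(a), $|r(k)|_W\le\omega^{k+2}(D(0))$.

Now let step $k$ belong to a phase $j\ge D(0)+1$. If $s\le t_{j-1}$, phase $j-1$ is a complete run, and \eqref{phases} gives $e_z(t_j)\le1/(j-1)$. Hence $e_z(k)$ and $e_z(k+1)$ are at most $\omega(1/(j-1))$. If $s>t_{j-1}$, the interval $[s,k+1]$ consists of at most two runs, so both errors are at most $\omega^2(D(t_{j-1}))$. In either case,
\[
|r(k)|_W\le\omega^3\big(\max\{1/(j-1),D(t_{j-1})\}\big).
\]
We use the first bound in the finitely many phases $j<D(0)+1$ and the second one afterwards. The resulting sequence tends to zero, so it lies below an envelope.
\end{pf}

\begin{lemma}\label{lem:any}
For all envelopes $D$ and $\theta$, there is an envelope $E_\theta[D]\ge D$ with the following property. Let $z$ be generated by a rotating observer with any hypothesis $W\in\W$, started at or before $s$. If $e_z(s)\le D(s)$, and if $W^*$ is constant and $|r(k)|_W\le\theta(k)$ on the steps of $[s,t]$, then $e_z(k)\le E_\theta[D](k)$ on $[s,t]$.
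\end{lemma}

\begin{pf}
Let $\rho=\max\{D(0),\theta(0)\}$. Lemma \ref{lem:basic}(d) gives
\begin{equation}\label{apriori}
e_z(k)\le\omega^k(\rho),\qquad s\le k\le t .
\end{equation}
Given $\varepsilon>0$, take $\delta$ from Lemma \ref{lem:total}. Choose an integer $i\ge\max\{\rho,1/\delta\}$ with $D(t_i)\le\delta$ and $\theta(t_i)\le\delta$. We claim that $e_z(k)\le\varepsilon$ for every $k\in[s,t]$ with $k\ge t_{i+N}$.

If $s\ge t_i$, Lemma \ref{lem:total} applies on $[s,t]$. Otherwise, the phases $i,\ldots,i+N-1$ lie in $[s,k]$, and one of them, say $j$, has $W_j=W^*(s)$. In that phase, $z$ is a run of $F_{W\cup W^*(s)}$. By Lemma \ref{lem:basic}(b), \eqref{apriori}, and \eqref{phases},
\[
e_z(t_{j+1})\le\beta\big(\omega^{t_j}(j),t_{j+1}-t_j\big)\le1/j\le\delta .
\]
Lemma \ref{lem:total} then applies on $[t_{j+1},t]$, and the claim follows.

The time $t_{i+N}$ does not depend on $s$, $t$, $W$, or the signals. Thus \eqref{apriori} and the claim bound $e_z(k)$ by a fixed sequence with limit zero. Take an envelope above this sequence and above $D$.
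\end{pf}

These lemmas determine the thresholds. Define the envelope $\kappa$ by $\omega^k(\kappa(k))=2^{-k}$. For an envelope $D$, let $\Lambda[D]$ be an envelope above
\[
2^{-k}+\max_{0\le l\le k}\beta(D(l),k-l).
\]
This sequence tends to zero, as one sees by treating $l\le k/2$ and $l>k/2$ separately. Also, $\Lambda[D]\ge D$. For integers $R\ge1$, let $G_R(k)=R2^{-k}$, and define, recursively in $p\ge1$,
\begin{equation}\label{thresholds}
D_{0,R}=\Lambda^{R+1}[G_R],\qquad
\theta_p=\Theta[D_{p-1,p}],\qquad
D_{p,R}=E_{\theta_p}^{R+1}[D_{p-1,R}],
\end{equation}
where the exponents denote repeated application. None of these sequences depends on the data. The estimator starts from any $\hat x(0)\in\R^n$ and has two stages.

\emph{Start-up.} Set $\eta(0)=0$, a vector indexed like the residual, and take $W_1$ as the current pattern. At step $k$, the candidate and the score of a pattern $W$ are
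\begin{equation}\label{startup}
\begin{aligned}
z_W&=F_W\big(\hat x(k),u(k),h(\hat x(k)),y(k+1)\big),\\
\pi_W(k)&=|\eta_W|_W,\qquad \eta_W=\max\{\eta(k),r(k,\hat x(k),z_W)\},
\end{aligned}
\end{equation}
with a componentwise maximum. If the current pattern has score zero, it is kept. Otherwise, a \emph{search} computes the $N$ scores one after another, and a pattern of least score becomes current. If the current pattern $W$ now satisfies $\pi_W(k)\le\kappa(k+1)$, set $\hat x(k+1)=z_W$ and $\eta(k+1)=\eta_W$. If not, the start-up ends and trial $1$ begins at time $s_1=k$.

\emph{Trials.} Trial $p$ starts the rotating observer with hypothesis $W_p$ at time $s_p$ from $\hat x(s_p)$. At step $k$, its next state $z'$ is accepted as $\hat x(k+1)$ if
\begin{equation}\label{test}
|r(k,\hat x(k),z')|_{W_p}\le\theta_p(k).
\end{equation}
Otherwise the trial \emph{fails}: $z'$ is discarded, and trial $p+1$ begins at time $s_{p+1}=k$ by attempting the same step.

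The estimator updates $O(n+n_u+n_y)$ real variables and a fixed number of integer counters. Our main result is the following.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:attack}--\ref{as:cont}, the estimator \eqref{thresholds}--\eqref{test} for system \eqref{plant} completes each step after finitely many observer updates. There is $\bar\beta\in\KL$ such that the error $e=\hat x-x$ satisfies
\begin{equation}\label{main}
|e(k)|\le\bar\beta\big(|e(0)|+m(k),\,k\big),\qquad k\ge0,
\end{equation}
for all initial conditions, inputs, and attacks allowed by these assumptions. If there are finitely many relocations, all but finitely many steps use exactly one observer update.
\end{theorem}

\begin{pf}
Fix a horizon $K$, consider only the steps $k<K$, and let $R\ge1$ be any integer with $R\ge|e(0)|+m(K)$.

\emph{1) The error during start-up.} Suppose that the start-up produces $\hat x(k)$, where $1\le k\le K$. The pattern $W$ used at step $k-1$ satisfies $|\eta(k)|_W\le\kappa(k)$. Hence the residuals of $\hat x$ satisfy $|r(l)|_W\le\kappa(k)$ for \emph{all} $l<k$. Let $l$ be the last relocation before $k$, or $l=0$ if there is none. Lemma \ref{lem:basic}(c) on $[l,k]$ gives
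\[
|e(k)|\le\beta(|e(l)|,k-l)+2^{-k}.
\]
If $l>0$, then $m(l)=m(k)-1$. Induction on $m(k)$ therefore yields $|e(k)|\le\Lambda^{m(k)+1}[G_R](k)\le D_{0,R}(k)$. The last bound also holds at $k=0$.

\emph{2) The error during the trials.} The relocations divide the accepted steps of trial $p$ into at most $R+1$ intervals, on each of which $W^*$ is constant. By \eqref{test}, Lemma \ref{lem:any} applies to these intervals in turn, with $\theta=\theta_p$. Induction on $p$ gives
\begin{equation}\label{trialbound}
|e(k)|\le D_{p,R}(k)
\end{equation}
for every estimate $\hat x(k)$, $k\le K$, obtained in the start-up or in trials $1,\ldots,p$.

\emph{3) The number of trials.} Let $p\ge R$. Since \eqref{trialbound} also holds with $p$ in place of $R$, we have $|e(s_p)|\le D_{p-1,p}(s_p)$. Suppose that trial $p$ fails. Apply Lemma \ref{lem:true} to its accepted states followed by the discarded one. Since $\theta_p=\Theta[D_{p-1,p}]$, it follows that $W^*(k)\ne W_p$ for some $k$ with $s_p\le k\le s_{p+1}$.

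Any $N$ consecutive trials use all the patterns. Hence, if trials $p,\ldots,p+N-1$ all fail, there is a relocation $l$ with $s_p<l\le s_{p+N}<K$. For $p=R,R+N,R+2N,\ldots$, these relocations are distinct, and there are at most $R$ of them. So the trial index never exceeds $\bar p(R)=R+(R+1)N$. Every step is therefore completed, and
\begin{equation}\label{attract}
|e(K)|\le D_{\bar p(R),R}(K).
\end{equation}

\emph{4) Small initial errors.} Fix $k_0\ge1$. Suppose that $|e(0)|+m(K)\le\rho<1$, where $\omega^{3k_0}(\rho)\le\kappa(k_0)$. Then $m(K)=0$, so $W^*$ is constant on the steps considered. We show by induction that, for $k\le\min\{k_0,K\}$, the start-up reaches time $k$ and $|e(k)|\le\omega^{3k}(\rho)$.

Assume this up to some $k<\min\{k_0,K\}$. By Lemma \ref{lem:basic}(a), $|\eta(k)|_{W^*}\le\omega^{3k+1}(\rho)$. By Lemma \ref{lem:basic}(b), the candidate $z_{W^*}$ has error at most $\omega^{3k+1}(\rho)$. Another use of Lemma \ref{lem:basic}(a) gives
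\[
\pi_{W^*}(k)\le\omega^{3k+2}(\rho)\le\kappa(k_0)\le\kappa(k+1).
\]
The selected pattern has least score, so its candidate is accepted. Lemma \ref{lem:basic}(d) gives $|e(k+1)|\le\omega^{3k+3}(\rho)$, which completes the induction. Using this for $K\le k_0$ and \eqref{attract} for $K>k_0$, we get
\begin{equation}\label{stable}
|e(K)|\le\max\{\kappa(k_0),D_{\bar p(1),1}(k_0)\}.
\end{equation}

\emph{5) The $\KL$ bound.} Let $\phi(\rho,k)$ be the supremum of $|e(K)|$ over all $K\ge k$ and all admissible initial conditions and signals with $|e(0)|+m(K)\le\rho$. It is nondecreasing in $\rho$ and nonincreasing in $k$. By \eqref{attract}, it is finite and tends to zero as $k\to\infty$. Since $k_0$ is arbitrary in \eqref{stable}, $\phi(\rho,0)\to0$ as $\rho\to0$. Hence
\[
\bar\beta(\rho,k)=2^{-k}\rho+\int_1^2\phi(\tau\rho,k)\,d\tau
\]
is of class $\KL$ and lies above $\phi$. This proves \eqref{main}.

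\emph{6) The number of updates.} Let the number of relocations be finite. If the start-up ends, part 3 applies with the same $R$ for every $K$. Some trial then lasts forever, and it uses one update per step.

Suppose that the start-up never ends. We first note that
\begin{equation}\label{zero}
|\eta(k+1)|_W=0\quad\Longrightarrow\quad\pi_W(k)=0 .
\end{equation}
Indeed, the left side implies that $\hat x(k+1)=f(\hat x(k))+B(u(k)+\alpha)$ with $\supp(\alpha)\subseteq W$, and that $h(\hat x(k+1))$ agrees with $y(k+1)$ outside $W$. By \eqref{exact}, $z_W=\hat x(k+1)$, and so $\eta_W=\eta(k+1)$.

The sequence $\min_W|\eta(k)|_W$ is nondecreasing and bounded by $\kappa(k)$, so it is zero. By \eqref{zero}, the selected pattern has score zero at every step. Also by \eqref{zero}, a pattern with $\pi_W(k)>0$ has $|\eta(k+1)|_W>0$, and thus a positive score at all later steps. Each search therefore eliminates the previously current pattern for good. There are fewer than $N$ searches, and every other step uses one update.
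\end{pf}

Theorem \ref{th:main} reduces the state of the estimator and its long-run cost. The maps $F_S$ must still be available on demand, and an exceptional step may need many updates, as the hardness result of \cite{Mao} leads one to expect. The function $\bar\beta$ depends on $N$ and can be far larger than the bound $3\beta_0$ that the full bank attains for a fixed attacked set. The next subsection removes the dependence on $N$ under stronger hypotheses.

\subsection{Exponential Unknown Input Observers}\label{sec:exp}

We now add unknown noise to the plant:
\begin{equation}\label{noisy}
x^+=f(x)+B(u+a_u)+w,\qquad y=h(x)+a_y+v .
\end{equation}
Let $d(k)=\max\{|w(k)|,|v(k+1)|\}$. Runs and residuals are formed with the noisy output. The following assumption concerns only the noise-free model.

\begin{assumption}\label{as:exp}
Assumptions \ref{as:uio} and \ref{as:cont} hold for \eqref{plant} with $X=\R^n$, $U=\R^{n_u}$, $\omega_0(\rho)=L\rho$, and $\beta_0(\rho,k)=c_0\lambda^k\rho$, where $0<\lambda<1$.
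\end{assumption}

\begin{lemma}\label{lem:noise}
Let Assumptions \ref{as:attack} and \ref{as:exp} hold, and let $\nu\in(\lambda,1)$. There is $c\ge1$, depending only on $c_0,\lambda,L,b,\nu$, such that every sequence $z$ satisfies
\begin{equation}\label{noisyres}
|r(k)|_{W^*(k)}\le c\max\{e_z(k),e_z(k+1),d(k)\}
\end{equation}
along the solutions of \eqref{noisy}. If $W^*$ is constant on the steps of $[s,t]$, then
\begin{equation}\label{noisyerr}
e_z(t)\le c\max\Big\{\nu^{t-s}e_z(s),\ \max_{s\le l<t}\nu^{t-l}g(l)\Big\}
\end{equation}
in each of two cases: (i) $z$ is a run of $F_{W^*(s)}$ on $[s,t]$, and $g=d$; (ii) $z$ and $W\in\W$ are arbitrary, and $g(l)=\max\{d(l),|r(l)|_W\}$.
\end{lemma}

\begin{pf}
Adding the noise terms to \eqref{ident} gives \eqref{noisyres}. By \eqref{gains}, $\omega$ is linear and $\beta(\rho,l)\le c_1\lambda^l\rho$, where $c_1=c_0L^2/\lambda$. Fix $\ell\ge1$ with $2c_1\lambda^\ell\le\nu^\ell$. Below, $O(\cdot)$ hides constants that depend only on $c_0,\lambda,L,b,\ell$.

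Take $[s',t']\subseteq[s,t]$ with $1\le t'-s'\le\ell$. Let $\bar g$ be the maximum of $g(l)$ over $\max\{s,s'-1\}\le l<t'$. Let $(\bar x,\bar y)$ solve \eqref{plant} from $\bar x(s')=x(s')$, with the same input and attacks. By the Lipschitz bounds, $|\bar x(k)-x(k)|$ and $|\bar y(k)-y(k)|$ are $O(\bar g)$ for all $k\in[s',t']$ with $k>s$.

In case (i), let $\bar z$ start from $z(s')$ and obey the same recursion as $z$, with $\bar y$ in place of $y$. Then $|\bar z(t')-z(t')|=O(\bar g)$. Moreover, $|\bar z(t')-\bar x(t')|\le c_1\lambda^{t'-s'}e_z(s')$, by Lemma \ref{lem:basic}(b) if $s'=s$ and by \eqref{kl} if $s'>s$. In case (ii), the residuals of $z$ formed with $\bar y$ are $O(\bar g)$ outside $W$, and we apply Lemma \ref{lem:basic}(c) to the solution $\bar x$. In both cases,
\[
e_z(t')\le\max\{2c_1\lambda^{t'-s'}e_z(s'),\ c_2\bar g\}
\]
with $c_2=O(1)$. Each $l$ in the definition of $\bar g$ satisfies $g(l)\le\nu^{-\ell-1}\nu^{t'-l}g(l)$. Divide $[s,t]$ into intervals of length $\ell$ and at most one shorter final interval, and iterate. This gives \eqref{noisyerr} for any $c\ge2c_1\max\{1,c_2\nu^{-\ell-1}\}$.
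\end{pf}

Choose a rate $\mu\in(\lambda,1)$, an integer $M\ge0$, and a tolerance $\varepsilon\ge0$. Let $\nu=(\lambda+\mu)/2$, take $c$ from Lemma \ref{lem:noise}, and let $T\ge1$ be the least integer with
\begin{equation}\label{horizon}
c^{3M+3}\nu^T\le\mu^T .
\end{equation}
\emph{Block} $j\ge0$ consists of the steps of $[jT,(j+1)T]$. A \emph{schedule} is a word $\sigma=(\sigma_0,\ldots,\sigma_{T-1})\in\W^T$ with at most $M$ changes of pattern. We fix a cyclic order on the set $\Sigma$ of schedules, and note that $\card(\Sigma)\le N(NT)^M$.

In block $j$, the \emph{replay} $z_\sigma$ starts from $\hat x(jT)$ and uses $F_{\sigma_{l-jT}}$ at step $l$. It begins a new run at time $jT$ and at each change of $\sigma$. Its score at step $k$ is
\begin{equation}\label{score}
\pi_\sigma(k)=\max_{jT\le l\le k}\nu^{jT-l}\,\big|r(l,z_\sigma(l),z_\sigma(l+1))\big|_{\sigma_{l-jT}} .
\end{equation}
The estimator holds a current schedule, which is initially arbitrary and is carried over between blocks. At step $k$, it examines the schedules one at a time in cyclic order, beginning with the current one. The first schedule with score at most $\varepsilon$ becomes current. If there is none, a schedule of least score becomes current. With this schedule $\sigma$, the estimate is
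\begin{equation}\label{output}
\hat x(k+1)=z_\sigma(k+1).
\end{equation}
Extending the current replay and its score costs one observer update. Only the data of the current block are stored, so the estimator has $O(n+T(n_u+n_y))$ real variables. Re-explaining a window of data that is long enough for contraction is the principle of moving horizon estimation; see \cite{Guo} for systems with unknown inputs.

\begin{theorem}\label{th:exp}
Let Assumptions \ref{as:attack} and \ref{as:exp} hold, and let each block contain at most $M$ relocations. Then the error $e=\hat x-x$ of the estimator \eqref{horizon}--\eqref{output} for system \eqref{noisy} satisfies
\begin{equation}\label{iss}
|e(k)|\le\bar c\max\Big\{\mu^k|e(0)|,\ \max_{0\le l<k}\mu^{k-l}d(l),\ \varepsilon\Big\},\qquad k\ge1,
\end{equation}
where $\bar c=c^{3M+3}\nu^{-T}$ and $T$ depend only on $c_0,\lambda,L,b,\mu,M$. If $\varepsilon>0$ and $\varepsilon\ge\bar c\sup_l d(l)$, the first $k$ steps use at most
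\begin{equation}\label{cost}
k+T\card(\Sigma)\Big(T+1+2m(k)+\frac{\log\max\{1,\bar c|e(0)|/\varepsilon\}}{\log(1/\mu)}\Big)
\end{equation}
observer updates in total.
\end{theorem}

\begin{pf}
Let step $k$ belong to block $j$. Put $\Gamma=c^{M+2}$ and
\[
\tilde d(k)=\max_{jT\le l\le k}\nu^{jT-l}d(l),\qquad
H(k)=\max\{\Gamma|e(jT)|,\ \Gamma\tilde d(k),\ \varepsilon\}.
\]
The patterns $W^*(l)$ in the block form a schedule $\sigma^*$, whose replay $z$ consists of at most $M+1$ runs. Case (i) of Lemma \ref{lem:noise}, applied to each run, gives
\[
\nu^{jT-l}e_z(l)\le c^{M+1}\max\{|e(jT)|,\tilde d(k)\},\qquad jT\le l\le k+1 .
\]
By \eqref{noisyres}, $\pi_{\sigma^*}(k)\le H(k)$. Hence the selected schedule $\sigma$ also has score at most $H(k)$.

The interval $[jT,k+1]$ splits into at most $2M+1$ intervals on whose steps both $\sigma$ and $W^*$ are constant. Case (ii) of Lemma \ref{lem:noise}, applied to $z_\sigma$ on each of them, gives
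\begin{equation}\label{block}
|e(k+1)|\le c^{2M+1}\nu^{k+1-jT}H(k).
\end{equation}
At the last step of the block, \eqref{block} and \eqref{horizon} yield
\begin{equation}\label{contract}
\Gamma|e((j+1)T)|\le\mu^TH((j+1)T-1).
\end{equation}
Induction on $j$ shows that
\[
H(k)\le\max\Big\{\Gamma\mu^{jT}|e(0)|,\ \Gamma\nu^{-T}\max_{0\le l\le k}\mu^{jT-l}d(l),\ \varepsilon\Big\}.
\]
Substituting this into \eqref{block} and using $\nu<\mu$ proves \eqref{iss}.

Under the additional hypothesis on $\varepsilon$, we have $\Gamma\tilde d(k)\le\varepsilon$. Then \eqref{contract} gives $H(k)\le\max\{\Gamma\mu^{jT}|e(0)|,\varepsilon\}$. So $\pi_{\sigma^*}(k)\le\varepsilon$ for all $k\ge k_0$, where
\[
k_0\le T+\frac{\log\max\{1,\bar c|e(0)|/\varepsilon\}}{\log(1/\mu)} .
\]
Each step before $k_0$ needs fewer than $\card(\Sigma)$ new replays. From $k_0$ on, the cyclic scan never moves past $\sigma^*$, so it makes fewer than $\card(\Sigma)$ moves in total while $\sigma^*$ stays the same.

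The word $\sigma^*$ changes between two blocks only if one of them contains a relocation. To count the updates in the first $k$ steps, we may, by causality, keep $W^*$ constant and set the attacks to zero in all later steps. Then $\sigma^*$ changes at most $2m(k)$ times. Hence there are at most $\card(\Sigma)(k_0+2m(k)+1)$ new replays, each of at most $T$ updates. Adding one update per step for the current replay gives \eqref{cost}.
\end{pf}

With $\varepsilon=0$, \eqref{iss} is an exponential input-to-state bound at any prescribed rate $\mu\in(\lambda,1)$, although \eqref{cost} then does not apply. For a fixed attacked set, one can take $M=0$, so that $\card(\Sigma)=N$.

\subsection{Application and Examples}

The application in \cite{Yang22} concerns plants with globally Lipschitz $f$ and linear $h$. The UIOs used there are globally Lipschitz in the observer state and affine in $(u,y,y^+)$, so Assumption \ref{as:cont} holds with $X=\R^n$. Whenever these UIOs satisfy \eqref{kl}, Theorem \ref{th:main} therefore replaces the bank with no further condition. Theorem \ref{th:exp} applies as well when they converge exponentially.

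\textbf{Example 1.} One relocation can defeat the two-layer bank. Let $x^+=x+u$ be scalar, let $y_i=x+a_{yi}$ for $i=1,2,3$, and let the patterns be the single sensors. For each nonempty set $J$ of sensors, use the observer
\[
z_J^+=u+\frac12z_J+\frac1{2\card(J)}\sum_{i\in J}y_i .
\]
It halves the error when the sensors in $J$ are attack-free, so Assumption \ref{as:exp} holds. The estimator of \cite{Yang22} selects the pair $J$ that minimizes $\max_{i\in J}|z_J-z_{\{i\}}|$.

Let $u\equiv0$, and let the plant and all observers start at zero. For $k_0\ge1$ and $\alpha>0$, inject only $a_{y1}(k_0)=4\alpha$ and $a_{y2}(k_0+1)=2\alpha$. At time $k_0+2$, we have $z_{\{1\}}=z_{\{2\}}=\alpha$ and $z_{\{3\}}=0$, while $z_{\{i,j\}}=(z_{\{i\}}+z_{\{j\}})/2$. The pair $\{1,2\}$ is selected, and the error is $\alpha$. This error can be arbitrarily large and arbitrarily late. In contrast, Theorem \ref{th:main} gives $|e(k)|\le\bar\beta(1,k)$ for all $\alpha$ and $k_0$, and Theorem \ref{th:exp} with $M=1$ and $\varepsilon=0$ gives $e\equiv0$.

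\textbf{Example 2.} The role of $m(k)$ in \eqref{main} is explained by an indistinguishability argument of the kind used in \cite{Fawzi}. Let $x^+=\Pi x+Bu$ and $y=x+a_y$, where $\Pi$ is a cyclic permutation matrix of order three and $B$ is a nonzero column. Again let the patterns be the single sensors. The plant is observable from each sensor, so Luenberger observers satisfy Assumption \ref{as:exp}.

Take $u\equiv0$ and $\hat x(0)=0$. The attack-free solution from $x(0)=(1,0,0)^\top$ has norm one, and its output has one nonzero entry at each time. The same output arises from $x\equiv0$ under an attack that relocates at every step. No estimator converges in both cases, so a vanishing error bound must depend on the relocations or restrict them.

Moreover, no estimator satisfies $|e(k)|\le\beta^{(m(k))}(|e(0)|,k)$ under Assumption \ref{as:attack}, for any choice of $\KL$ functions $\beta^{(0)},\beta^{(1)},\ldots$. The second case would force $\hat x\equiv0$, which violates the bound in the first. Thus, when relocations are unrestricted, \eqref{main} cannot be improved to a bound that vanishes with $e(0)$ for every value of $m(k)$.

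\section{Isolation of Attacks}\label{sec:iso}

We return to the setting of Theorem \ref{th:main}, with a finite total number $m$ of relocations. Let $a(k)=(a_u(k),a_y(k+1))$. As in \cite{Yang22}, we reconstruct this vector by substituting the estimate into the model:
\[
\hat a(k)=\Big(B^\dagger\big(\hat x(k+1)-f(\hat x(k))\big)-u(k),\ \ y(k+1)-h(\hat x(k+1))\Big).
\]
The entries for healthy channels tend to zero but need not vanish at any finite time. We therefore compare them with a threshold instead of reading off the support of $\hat a(k)$. Choose integers $k_1<k_2<\cdots$ with $\omega(\bar\beta(j,k_j))\le1/j$, put $\tau(k)=1/j$ for $k_j\le k<k_{j+1}$, and let
\[
\hat W(k)=\{i\in I:\ |\hat a_i(k)|>\tau(k)\},\qquad k\ge k_1 .
\]
The threshold tends to zero and does not depend on $e(0)$ or $m$.

\begin{corollary}
Under Assumptions \ref{as:attack}--\ref{as:cont} and with $m<\infty$, we have
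\[
|\hat a(k)-a(k)|\le\omega\big(\bar\beta(|e(0)|+m,k)\big),\qquad k\ge0 .
\]
For every positive integer $R\ge|e(0)|+m$ and all $k\ge k_R$,
\[
\{i\in I:\ |a_i(k)|>2\tau(k)\}\subseteq\hat W(k)\subseteq\supp(a(k)).
\]
\end{corollary}

\begin{pf}
Identities \eqref{ident} with $z=\hat x$ give $|\hat a(k)-a(k)|\le\omega(\max\{|e(k)|,|e(k+1)|\})$. The first claim now follows from \eqref{main}. For $k_j\le k<k_{j+1}$ with $j\ge R$, the resulting bound is at most $\omega(\bar\beta(j,k_j))\le\tau(k)$. Both inclusions follow from the triangle inequality.
\end{pf}

\section{Conclusion}\label{sec:con}

For noise-free discrete-time nonlinear systems that satisfy a continuity condition, the bank of UIOs used against actuator and sensor attacks can be replaced by one switched observer. The error keeps a $\KL$ bound that is independent of the attack values, and the attacker may relocate any finite, unknown number of times. The same estimate reconstructs the attacks and, after a finite time, isolates all entries above a vanishing level without false alarms. In the Lipschitz and exponential case, a finite buffer adds robustness to noise and to a low rate of persistent relocations, with gains independent of the number of patterns. We have not determined whether the continuity condition can be dropped, or whether a transient bound independent of the number of patterns is possible with comparable memory for general $\KL$ observers.

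\begin{thebibliography}{99}
\bibitem{Fawzi} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.
\bibitem{Pasqualetti} F. Pasqualetti, F. D\"orfler, and F. Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 11, 2013.
\bibitem{Chong15} M. S. Chong, M. Wakaiki, and J. P. Hespanha, ``Observability of linear systems under adversarial attacks,'' in \emph{Proc. American Control Conf.}, 2015.
\bibitem{Mao} Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, ``On the computational complexity of the secure state-reconstruction problem,'' \emph{Automatica}, vol. 136, 2022.
\bibitem{Shoukry} Y. Shoukry and P. Tabuada, ``Event-triggered state observers for sparse sensor noise/attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 8, 2016.
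\bibitem{An} L. An and G.-H. Yang, ``Secure state estimation against sparse sensor attacks with adaptive switching mechanism,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 8, 2018.
\bibitem{Chong23} M. S. Chong, M. Wakaiki, and J. P. Hespanha, ``Memory saving state-sharing multi-observer for a class of multi-observer-based algorithms,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
\bibitem{Yong} S. Z. Yong, M. Zhu, and E. Frazzoli, ``Switching and data injection attacks on stochastic cyber-physical systems: Modeling, resilient estimation and attack mitigation,'' arXiv:1707.07112.
\bibitem{KimGuo} H. Kim, P. Guo, M. Zhu, and P. Liu, ``Attack-resilient estimation of switched nonlinear stochastic cyber-physical systems,'' arXiv:1609.03600.
\bibitem{Kim19} J. Kim, C. Lee, H. Shim, Y. Eun, and J. H. Seo, ``Detection of sensor attack and resilient state estimation for uniformly observable nonlinear systems having redundant sensors,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 3, pp. 1162--1169, 2019.
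\bibitem{Kim23} J. Kim, J. G. Lee, H. Sandberg, and K. H. Johansson, ``Complexity reduction for resilient state estimation of uniformly observable nonlinear systems,'' arXiv:2304.08983.
\bibitem{Yang20} T. Yang, C. Murguia, M. Kuijper, and D. Ne\v{s}i\'c, ``A multi-observer based estimation framework for nonlinear systems under sensor attacks,'' \emph{Automatica}, vol. 119, 2020.
\bibitem{Chong20} M. S. Chong, H. Sandberg, and J. P. Hespanha, ``A secure state estimation algorithm for nonlinear systems under sensor attacks,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp. 5743--5748, 2020.
\bibitem{Gootzen} J. Gootzen and M. S. Chong, ``Secure estimator design for Lur'e-type systems with nonuniformly and synchronously sampled measurements under attacks,'' arXiv:2604.23217, 2026.
\bibitem{Yang22} T. Yang, C. Murguia, C. Lv, D. Ne\v{s}i\'c, and C. Huang, ``On joint reconstruction of state and input-output injection attacks for nonlinear systems,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 554--559, 2022. Theorem numbers refer to arXiv:2103.04579.
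\bibitem{Martensson} B. M\aa rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, no. 2, 1985.
\bibitem{Fu} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, no. 12, 1986.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{Guo} Y. Guo, J. A. Moreno, and S. Streif, ``Strong nonlinear detectability and moving horizon estimation for nonlinear systems with unknown inputs,'' arXiv:2511.23385.
\end{thebibliography}

\end{document}
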